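# On the Most Harmful Spurious Feature: An Exact Threshold for Worst-Group Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The damage done by a spurious feature depends on its correlation with the label and on its separability. It is natural to expect the most separable feature to be the most dangerous. We ask which spurious features are in fact the worst at a given group imbalance, in the Gaussian model of Wang and Wang (2024). Let $m>1$ be the separability of the invariant feature, and let $K$ be the ratio of the largest training group to the smallest. One spurious feature can push the accuracy-optimal linear classifier below chance on a group exactly when $K>me^{m+1}$. The first feature to do so has separability $m(m+1)/(m-1)$, whereas a perfectly separable one needs $K>e^{2m}$. Our main theorem shows that, once $m$ exceeds an absolute constant, no collection of independent spurious features does more harm below this threshold than the worst single feature. This determines the smallest possible worst-group accuracy exactly, uniformly in the number of features and their separabilities. For two spurious features, the theorem holds for every $m$.

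## 1 INTRODUCTION

Classifiers often rely on backgrounds, watermarks and other patterns that happen to agree with the label during training (Geirhos et al., 2020). They can then be accurate on average and worse than a coin flip on the examples where these patterns mislead.

Following the usual terminology, an **invariant feature** always agrees with the label, and a **spurious feature** agrees with it only on part of the data. Wang and Wang (2024) describe a spurious feature by its **correlation ratio** and its **separability**. For one spurious feature, they derive an equation for the linear classifier with the highest training accuracy. They show that its reliance on the feature grows with separability while the separability is small, and they propose a regularizer that lowers it.

These two factors are not equally easy to control. Group sizes can be counted, but separabilities change with the representation. This suggests a question: *given only the group imbalance and the quality of the invariant feature, what is the worst that spurious features can do, and which ones do it?* Our contributions are as follows:

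- We find the exact imbalance at which one spurious feature can drive a group below chance. For large $m$, it is roughly the square root of what a perfectly separable feature needs.
- We show that harm is not monotone in separability. Making a spurious feature *less* separable can take minority accuracy from nearly 1 to nearly 0. Logistic regression crosses the chance level in the same way.
- For large $m$, we determine the exact worst case over any number of independent spurious features, at every imbalance up to the threshold.

Section 2 reviews related work. Section 3 states the results, section 4 evaluates them numerically, and section 5 discusses limitations. All proofs are in the appendix.

## 2 RELATED WORK

**The Group Imbalance.** For independent binary features observed without noise, the optimal rule weights each feature by its log-odds (Nitzan and Paroush, 1982). In such models, Li (2026) finds when logistic regression switches to a single shortcut. Alavi (2026) shows that, with many shortcuts, all groups are classified correctly exactly when the log-odds of the shortcuts sum to less than that of the core feature. The analogous criterion here is $K<e^{2m}$. We show that it fails for linear classifiers once the spurious features are noisy, and we find its replacement.

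**The Separability.** Sagawa et al. (2020), Nagarajan et al. (2021) and Behnia et al. (2022) relate the failures of linear models to imbalance and spurious signal strength. Hermann et al. (2024) study the preference of networks for easily available features. The closest precedent for our mechanism is Chaudhuri et al. (2023). They show that the max-margin classifier becomes spurious when the extreme samples of the majority reach past those of the minority, a condition that bounds the spurious signal from above. These works do not determine the worst case over spurious features.

Our model, the first-order conditions in lemma 1, and eq. (5) are due to Wang and Wang (2024). Theorem 2 is a short deduction from their equation. The main work lies in theorem 5, where the objective is nonconvex and the dimension is unbounded.

## 3 ANALYSIS OF THE WORST CASE

### 3.1 Problem Setup

Let $y$ be uniform on $\{\pm1\}$. Independent signs $\epsilon_1,\dots,\epsilon_n$, also independent of $y$, record which spurious features agree with the label. We write $\mathbb P(\epsilon_i=1)=\zeta_i\in(1/2,1)$. Given the group $(y,\epsilon)$, the features are independent, with

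$$z_0\sim\mathcal N(y\mu_0,\Sigma_0),\qquad z_i\sim\mathcal N(y\epsilon_i\mu_i,\Sigma_i).$$

Their separabilities are $m=\mu_0^T\Sigma_0^{-1}\mu_0>0$ and $m_i=\mu_i^T\Sigma_i^{-1}\mu_i>0$. Put

$$\omega_i=\tfrac12\log\frac{\zeta_i}{1-\zeta_i},\qquad \Omega=\sum_i\omega_i,\qquad K=e^{2\Omega}.$$

The **imbalance** $K$ is the ratio of the largest group probability to the smallest.

We consider classifiers $\operatorname{sign}(w^Tz)$, normalized by $w^T\Sigma w=1$, where $\Sigma=\operatorname{diag}(\Sigma_0,\dots,\Sigma_n)$. Such a classifier is **optimal** if it maximizes the population training accuracy. Define

$$u=w_0^T\mu_0,\quad v_i=w_i^T\mu_i,\quad S=v\cdot\epsilon,\quad M=u+S,\quad V=\|v\|_1,\quad \gamma=u-V.$$

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. A group has accuracy $\Phi(M)$, so the **worst-group accuracy** is $\Phi(\gamma)$. The training error is $\mathcal E(u,v)=\mathbb E\,\Phi(-M)$, and $(u,v)$ lies in the ellipsoid

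$$\mathcal B=\Big\{u^2/m+\sum_i v_i^2/m_i\le1\Big\}.$$

Call a point of $\partial\mathcal B$ **critical** if $v\ge0$ and $-\nabla\mathcal E$ is an outward normal there. Let $\nu(\epsilon)\propto\mathbb P(\epsilon)\phi(M)$ be the law of $\epsilon$ on the decision boundary, and let $\tau_i=\mathbb E_\nu\epsilon_i$.

**Lemma 1. (Critical points.)** *Optimal classifiers correspond one-to-one to minimizers of $\mathcal E$ on $\mathcal B$, and these are critical. A point of $\partial\mathcal B$ with $v\ge0$ is critical if and only if $u>0$ and $\tau_i=mv_i/(um_i)$ for all $i$. At such a point $V>0$, and*

$$m=u(u+tV),\qquad\text{where } t:=\mathbb E_\nu S/V\in[0,1).\tag{1}$$

The unrestricted Bayes rule, which is nonlinear, gives a benchmark. Feature $i$ contributes at most $2\omega_i$ in absolute value to the log-likelihood ratio. Every group therefore has accuracy at least $\Phi((m-\Omega)/\sqrt m)$, which exceeds $1/2$ when $K<e^{2m}$.

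### 3.2 One Spurious Feature

**Theorem 2.** *Let $n=1$. If $m_1\le m$, every optimal classifier has minority accuracy above $1/2$. If $m_1>m$, put*

$$R=\frac{m_1+m}{m_1-m},\qquad K^*=R\,e^{m+m/R}.$$

*Then the minority accuracy of every optimal classifier is above, equal to, or below $1/2$ according as $K<K^*$, $K=K^*$, or $K>K^*$.*

Minimizing over $R\ge1$ gives the threshold

$$K_c(m)=\begin{cases}e^{2m},&m\le1,\\ m\,e^{m+1},&m>1.\end{cases}\tag{2}$$

For $m>1$, the minimum is at $R=m$, that is, at $m_1=m(m+1)/(m-1)$. This is about $m+2$ for large $m$.

**Corollary 2.1.** *(i) If $m>1$ and $me^{m+1}<K<e^{2m}$, the values of $m_1$ that put the minority below chance form a nonempty bounded interval.*

*(ii) Fix $1<\kappa<2$ and $\beta>0$, and let $m\to\infty$ with $K=e^{\kappa m}$ and $m_1=\beta m$. The minority accuracy tends to $0$ if $1<\beta<\kappa/(2-\kappa)$. It tends to $1$ if $\beta<1$ or $\beta>\kappa/(2-\kappa)$.*

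A weak spurious feature cannot outvote the invariant one. A very strong one places the minority far from the majority, so the classifier can afford to serve both. In between, the tails of the majority overwhelm the minority. Hence the monotonicity in Theorem 5(ii) of Wang and Wang (2024) does not extend to all separabilities, and partially suppressing a spurious feature can be harmful.

The effect is not peculiar to the 0–1 loss.

**Proposition 3.** *For $n=1$, population logistic regression has minority accuracy above $1/2$ if $m_1\le m$. If $m_1>m$, this accuracy is above $1/2$ for $K\le K^*$ and below $1/2$ for $K>\sqrt{2\pi}(1+2\sqrt m)K^*$.*

### 3.3 Many Spurious Features

With one spurious feature, critical points satisfy $\Omega=uV+\operatorname{artanh}t$. With several, the signs are dependent under $\nu$, and the features interact. The following inequalities control this interaction independently of $n$.

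**Lemma 4. (Imbalance bounds.)** *At a critical point, order $v_1\ge v_2\ge\cdots$ and put $p_{ij}=\nu(\epsilon_i=\epsilon_j=1)$. Then:*

*(i) $\Omega\ge\frac12(m-\gamma^2-\gamma tV)+\sum_{i<j}v_iv_jp_{ij}$.*

*(ii) $\Omega\ge uV+\operatorname{artanh}t+\frac12(6t-5)V(V-v_1)$.*

*(iii) If $n\le2$ or $\|v\|_2\le1$, then $\Omega\ge uV+\operatorname{artanh}t$.*

*(iv) If $J$ has one or two elements and $\sigma=\sum_{i\in J}v_i$, then $\sum_{i\in J}\omega_i\ge\sigma(\gamma+\sigma)$.*

**Corollary 4.1.** *Let $m$ and $n$ be arbitrary and $K<e^m$. The most accurate classifier among those with no group below chance has $\gamma\ge(m-\log K)/\sqrt m$. In particular, it is a local optimum among all linear classifiers.*

Our main result is exact and concerns the global optimum. For $1<K\le K_c(m)$, define

$$f(t,b)=\frac{m-(1+t)b}{\sqrt{m-tb}},\qquad \Gamma(m,K)=\min_{0\le t\le\tanh\Omega}f(t,\Omega-\operatorname{artanh}t).\tag{3}$$

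**Theorem 5. (One feature is the worst case.)** *There is an absolute constant $\bar m$ with the following property. Suppose that $1<K\le K_c(m)$, and that $n\le2$ or $m\ge\bar m$. For all separabilities $m_1,\dots,m_n$ and all correlation ratios with imbalance $K$, the optimal classifier is unique, and*

$$\text{worst-group accuracy}\ \ge\ \Phi\big(\Gamma(m,K)\big).\tag{4}$$

*The right side is the infimum of the left side over $m_1$ when $n=1$. It exceeds $1/2$ for $K<K_c(m)$ and equals $1/2$ at $K=K_c(m)$.*

There are $2^{n+1}$ groups, and the worst one can have arbitrarily small probability. High average accuracy alone therefore says nothing about it. The bound (4) nevertheless does not depend on $n$.

**Corollary 5.1.** *Fix $0<\kappa<1$ and let $K=e^{\kappa m}$. As $m\to\infty$, the supremum of the optimal classifier's worst-group error, over all collections of spurious features with imbalance $K$, is*

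$$\exp\Big(-\frac{(1-\kappa)^2}{2-\kappa}\,m+o(m)\Big).$$

For comparison, the Bayes rule guarantees the larger exponent $(2-\kappa)^2/8$.

## 4 NUMERICAL EXAMPLES

The table evaluates the formulas above. By theorem 5, the listed thresholds are exact for up to two spurious features.

| $m$ | Invariant-only accuracy | $m_1$ attaining $K_c$ | $K_c(m)$ | $e^{2m}$ |
|---|---|---|---|---|
| 2 | 92.1% | 6.00 | 40 | 55 |
| 4 | 97.7% | 6.67 | 594 | 2,981 |
| 6 | 99.3% | 8.40 | 6,580 | 162,755 |

For example, take $m=4$ and $\zeta_1=0.999$, a ratio used by Wang and Wang (2024). By theorem 2, the minority is below chance for $m_1$ between approximately $4.63$ and $15.9$, and above chance on both sides of this interval.

## 5 CONCLUSIONS

For a strong invariant feature, the first spurious feature to defeat the optimal linear classifier is only slightly more separable than the invariant one. Up to that threshold, spreading the imbalance over many independent features does no additional harm.

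The constant $\bar m$ comes from an asymptotic argument, and we have not computed it. For $n\ge3$ and $m<\bar m$, we prove only corollary 4.1, and whether (4) holds there remains open. All results concern population classifiers without an intercept, with the same correlation ratios in both classes. We make no claim about finite samples or deep networks.

# Supplementary Materials

## A Proof of Lemma 1.

By Cauchy–Schwarz, every normalized classifier gives a point of $\mathcal B$, and each point of $\partial\mathcal B$ comes from exactly one classifier. We have

$$-\nabla\mathcal E=\mathbb E[\phi(M)]\,(1,\tau_1,\dots,\tau_n)\ne0.$$

Hence every local minimizer lies on $\partial\mathcal B$, with $-\nabla\mathcal E$ an outward normal. Since $\zeta_i>1/2$, replacing a negative $v_i$ by $|v_i|$ strictly lowers the error. Global minimizers are therefore critical.

The outward normal is a positive multiple of $(u/m,v_1/m_1,\dots,v_n/m_n)$, which gives the stated criterion. At a critical point,

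$$u\,\mathbb E_\nu S=m\sum_i v_i^2/m_i=m-u^2.$$

Finally, $v=0$ would give $\tau_i=2\zeta_i-1>0$, contrary to the criterion. Thus $V>0$ and (1) holds. □

## B Proof of Theorem 2. and Corollary 2.1

For $n=1$, the definition of $\nu$ gives $\tau=\tanh(\Omega-uv)$. Lemma 1 gives $(u,v)=(m,m_1\tau)/\sqrt{m+m_1\tau^2}$, with $0<\tau<1$. Hence

$$\Omega=\operatorname{artanh}\tau+\frac{mm_1\tau}{m+m_1\tau^2},\qquad \gamma=\frac{m-m_1\tau}{\sqrt{m+m_1\tau^2}}.\tag{5}$$

If $m_1\le m$, then $\gamma>0$. Otherwise $\frac12\log K^*=\operatorname{artanh}(m/m_1)+mm_1/(m+m_1)$, so

$$\Omega-\tfrac12\log K^*=\Big(\operatorname{artanh}\tau-\operatorname{artanh}\frac m{m_1}\Big)+\frac{mm_1(1-\tau)(m_1\tau-m)}{(m+m_1\tau^2)(m+m_1)}.$$

Both terms have the sign of $-\gamma$. This proves the theorem.

For (i), the function $Re^{m+m/R}$ decreases from $e^{2m}$ to $me^{m+1}$ on $[1,m]$ and then increases to infinity. Moreover, $m_1=m(R+1)/(R-1)$ is continuous and monotone in $R>1$.

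For (ii), $\log K^*\sim2\beta m/(1+\beta)$ when $\beta>1$, so the theorem determines the sign of $\gamma$. If $\gamma$ stayed bounded along a subsequence, (5) would give $\tau\to1/\beta$. This is impossible for $\beta<1$. For $\beta>1$, it forces $\kappa=2\beta/(1+\beta)$, which is excluded. □

## C Proof of Proposition 3.

The logistic risk is strictly convex and coercive. Its minimizer is nonzero and continuous in $\zeta_1\in[1/2,1]$. Write it as $rw$, with $r>0$ and $w$ normalized. Then $Y=yw^Tz=M+G$, where $G$ is standard normal and independent of $\epsilon_1$.

Reweight the data by $\lambda(Y)=1/(1+e^{rY})$, and denote the resulting expectation by $\tilde{\mathbb E}$. The first-order condition is $\tilde{\mathbb E}[yz]=0$. The noise in $yz$ is $G\Sigma w$ plus a centered vector independent of $(G,\epsilon_1)$. Thus

$$(\mu_0,\tilde\tau\mu_1)=\rho\Sigma w,\qquad\text{where }\tilde\tau=\tilde{\mathbb E}\epsilon_1,\quad\rho=-\tilde{\mathbb E}G>0.$$

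It follows that $(u,v)=(m,m_1\tilde\tau)/\sqrt{m+m_1\tilde\tau^2}$. This settles the case $m_1\le m$.

For $m_1>m$, the minority margin $u-v$ is positive at $\zeta_1=1/2$, where $\tilde\tau=0$. It is negative at $\zeta_1=1$, where $\tilde\tau=1$. It therefore suffices to locate its zeros.

At a zero, $\tilde\tau=m/m_1$ and $2u^2=m+m/R$. Let $\chi(s)=\mathbb E[e^{sG}\lambda(G)]$. The reweighted odds of $\epsilon_1$ equal $R$, and $\tilde{\mathbb E}Y=0$. These two facts read

$$K=K^*\frac{\chi(0)}{\chi(2u)},\qquad R(\log\chi)'(2u)+(\log\chi)'(0)=0.$$

The function $\log\chi$ is strictly convex and symmetric about $r/2$. Hence $(\log\chi)'(2u)=(\log\chi)'(r)/R$ implies $0<2u<r$, and so $\chi(2u)<\chi(0)=1/2$. The standard lower bound on the Mills ratio gives

$$\chi(2u)\ge\frac12\int_0^\infty e^{-2ux}\phi(x)\,dx\ge\frac1{2\sqrt{2\pi}(1+2u)}.$$

Since $u\le\sqrt m$, every zero satisfies $K^*<K\le\sqrt{2\pi}(1+2\sqrt m)K^*$. □

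## D Proof of Lemma 4. and Corollary 4.1

Let $\mathbf 1_i$ be the indicator of $\epsilon_i=1$, and put $p_i=\mathbb E_\nu\mathbf 1_i$ and $q_i=1-p_i$. By lemma 1, $p_i\ge1/2$ and $\sum_iv_iq_i=(1-t)V/2$.

Suppose that $\epsilon_i=1$ for all $i\in J$, and let $\sigma=\sum_{i\in J}v_i$. Flipping these signs multiplies $\nu(\epsilon)$ by

$$\exp\Big(2\sigma(M-\sigma)-2\sum_{i\in J}\omega_i\Big).\tag{6}$$

**Part (iv).** Before the flip, $M\ge\gamma+2\sigma$. For $|J|\le2$, the all-plus event on $J$ is at least as likely under $\nu$ as the all-minus event, because $\sum_{i\in J}\tau_i\ge0$. So (6) is at most 1 for some $\epsilon$, which proves (iv).

**Parts (i) and (ii).** For $J=\{i\}$, the conditional mean of (6) given $\epsilon_i=1$ is $q_i/p_i$. Jensen's inequality gives

$$\omega_i\ge\operatorname{artanh}\tau_i+v_i\,\mathbb E_\nu[M-v_i\mid\epsilon_i=1].\tag{7}$$

Sum over $i$ and use $t\le\max_i\tau_i$ to obtain

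$$\Omega\ge uV+\operatorname{artanh}t+Q,\qquad Q=2\sum_{i<j}v_iv_j\Big(\frac{p_{ij}}{p_i}+\frac{p_{ij}}{p_j}-1\Big).\tag{8}$$

Let $\xi=\sum_iv_i\mathbf 1_i/\sqrt{p_i}$. Expanding its variance shows that

$$Q+V\sum_iv_iq_i=\operatorname{Var}_\nu\xi+\sum_{i<j}v_iv_j\Big[2p_{ij}\Big(\frac1{p_i}+\frac1{p_j}-\frac1{\sqrt{p_ip_j}}\Big)-(\sqrt{p_i}-\sqrt{p_j})^2\Big].$$

The factor multiplying $2p_{ij}$ is at least 1. Also,

$$(\sqrt{p_i}-\sqrt{p_j})^2\le|p_i-p_j|\le p_i+p_j-1\le p_{ij}.$$

Each square bracket is therefore at least $p_{ij}$. Part (i) follows from (8) and the following consequence of (1):

$$uV-\tfrac12(1-t)V^2=\tfrac12(m-\gamma^2-\gamma tV).\tag{9}$$

For (ii), note that $p_{ij}/p_i\ge1-1/(2p_i)\ge\frac12-q_i$ and $p_{ij}/p_j\ge1-2q_i$. Hence

$$Q\ge\sum_{i<j}v_iv_j(1-6q_i)\ge\tfrac12V(V-v_1)-6(V-v_1)\sum_iv_iq_i=\tfrac12(6t-5)V(V-v_1).$$

**Part (iii).** Put $h=\omega-uv$, so that $\nu(\epsilon)\propto e^{h\cdot\epsilon}\phi(S)$. The function

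$$\Psi(k)=\log\sum_\epsilon e^{k\cdot\epsilon}\phi(S)$$

is even and has a positive definite Hessian. Moreover, $\nabla\Psi(h)=\tau$.

We claim that the off-diagonal Hessian entries are nonpositive at every $k$. Entry $(i,j)$ is a covariance of two signs, and has the sign of

$$g(v_i+v_j)g(-v_i-v_j)-g(v_i-v_j)g(v_j-v_i).$$

Here $g$ is the density of $G-\sum_{l\ne i,j}v_l\eta_l$, where $G$ is standard normal and the $\eta_l$ are independent signs with means $\tanh k_l$. It suffices to show that $g$ is log-concave.

For $n=2$, we have $g=\phi$. If $\|v\|_2\le1$, then $g$ is also the density of

$$\Big(1-\sum_{l\ne i,j}v_l^2\Big)^{1/2}G_0+\sum_{l\ne i,j}v_l(G_l-\eta_l),$$

with independent standard normals $G_l$. Each $G_l-\eta_l$ has density proportional to $\phi(x)\cosh(x-k_l)$, which is log-concave. Convolution preserves log-concavity (Ibragimov, 1956), so the claim follows.

We now use the standard M-matrix argument. Write $\tau=Ah$ with $A=\int_0^1\nabla^2\Psi(sh)\,ds$, and split $h=h^+-h^-$ into positive and negative parts. Then

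$$0\le h^-\cdot\tau=(h^-)^TAh^+-(h^-)^TAh^-\le-(h^-)^TAh^-,$$

so $h\ge0$. Pairing $\epsilon$ with $-\epsilon$ gives

$$tV=\mathbb E_\nu[S\tanh(h\cdot\epsilon)]\le V\tanh(\Omega-uV).$$

This proves (iii). □

**Proof of Corollary 4.1.** Let $\mathcal C=\{(u,v)\in\mathcal B:\gamma\ge0\}$. This set is compact and convex. All margins are nonnegative on it, so $\mathcal E$ is strictly convex there.

For $\theta\in[0,1]$, let $x_\theta$ be the minimizer on $\mathcal C$ when $\omega$ is replaced by $\theta\omega$, and let $\gamma_\theta$ be its worst-group margin. Uniqueness and compactness make $x_\theta$ continuous in $\theta$. Jensen's inequality gives $x_0=(\sqrt m,0)$.

If $\theta>0$ and $\gamma_\theta>0$, then $x_\theta$ is a local minimizer on $\mathcal B$. It is critical, since the sign changes in appendix A preserve $\mathcal C$. As $\gamma+tV\le u\le\sqrt m$, lemma 4(i) then gives $\log K\ge m-\gamma_\theta\sqrt m$. Thus $\gamma_\theta$ starts at $\sqrt m$ and never enters the interval $(0,(m-\log K)/\sqrt m)$. Continuity completes the proof. □

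## E Proof of Theorem 5.

We keep the notation $\mathcal C$, $x_\theta$ and $\gamma_\theta$, whose definitions and basic properties did not use $K<e^m$.

### E.1 Sharpness and the case $n\le2$

Substituting $R=(1+t)/(1-t)$ shows that

$$\tfrac12\log K_c(m)=\min_{0\le t<1}\Big(\frac m{1+t}+\operatorname{artanh}t\Big).$$

For $K\le K_c$, we therefore have $\Omega-\operatorname{artanh}t\le m/(1+t)$ for all $t$. Hence $\Gamma$ is well defined and nonnegative, and it vanishes exactly when $K=K_c$.

The function $f(t,b)=\sqrt{m-tb}-b/\sqrt{m-tb}$ is nonincreasing in both arguments. By (1), $\gamma=f(t,uV)$. Consequently,

$$\Omega\ge uV+\operatorname{artanh}t\quad\Longrightarrow\quad\gamma\ge\Gamma.\tag{10}$$

For $n\le2$, lemma 4(iii) now proves (4). Whenever (4) holds, all optimal classifiers lie in $\mathcal C$, so uniqueness follows from strict convexity.

For sharpness, fix $0<t<\tanh\Omega$ and set

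$$b=\Omega-\operatorname{artanh}t,\qquad u=\sqrt{m-tb},\qquad v=b/u,\qquad m_1=\frac{mv}{ut}.$$

This point lies on $\partial\mathcal B$ and has $\tau=\tanh(\Omega-uv)=t$, so it is critical. Its margin is $f(t,b)\ge0$. By convexity it minimizes $\mathcal E$ on $\mathcal C$, and hence it is the optimal classifier. Taking the infimum over $t$ gives $\Gamma$.

**Conventions.** From now on, $n\ge3$ and $m$ is large, so $\Omega\le m/2+\log m\le0.6m$ and $K\le e^{2m}$. Asymptotic notation refers to arbitrary sequences of instances with $m\to\infty$, in which $n$ and all other parameters may vary.

Let $U$ be the uniform law on signs. On any index set $I$, the training law has density

$$\prod_{i\in I}\frac{e^{\omega_i\epsilon_i}}{\cosh\omega_i}\in\Big[e^{-2\sum_{i\in I}\omega_i},\,K\Big]\tag{11}$$

with respect to $U$. For $L=d\cdot\epsilon$, the Paley–Zygmund inequality and $\mathbb E_UL^4\le3\|d\|_2^4$ give

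$$U(|L|\ge\|d\|_2/2)\ge\tfrac3{16},\qquad U(L\le-\|d\|_2/2)\ge\tfrac3{32}.\tag{12}$$

We also use Khintchine's inequality, $\mathbb E_U|L|^k\le C_k\|d\|_2^k$.

### E.2 Critical points with no group below chance

**Lemma 6.** *Along any sequence of critical points with $0\le\gamma=o(\sqrt m)$, we have $t\to1$. If $v_1$ is the largest coordinate, then $\omega_1\sim m/2$ and $m_1\sim m$.*

*Proof.* By (1), $m/2\le u^2\le m$, so $V\sim u$. Lemma 4(i) gives $\sum_{i<j}v_iv_jp_{ij}=o(m)$.

Order the $v_i$ decreasingly. For distinct $i,j,k$, Bonferroni's inequality gives $p_{ij}+p_{ik}+p_{jk}\ge p_i+p_j+p_k-1\ge1/2$. Therefore

$$V\sum_{i<j}v_iv_jp_{ij}\ge\frac12\sum_{i<j<k}v_iv_jv_k\ge\frac1{12}V(V-v_1-v_2)^2.$$

Thus $v_1+v_2\sim u$, and lemma 4(iv) gives $\Omega\ge(1-o(1))u^2$. This forces $u^2\sim m/2$, and then (1) gives $t\to1$.

Lemma 4(ii) now yields $V-v_1=o(\sqrt m)$, and hence $\tau_1\to1$. By lemma 1, $m_1=mv_1/(u\tau_1)\sim m$. Finally, lemma 4(iv) gives $\Omega\ge\omega_1\ge v_1^2\sim m/2$. □

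**Lemma 7.** *For all sufficiently large $m$, every critical point with $\gamma\ge0$ has $\gamma\ge\Gamma$.*

*Proof.* Take a sequence of counterexamples. By (10) and lemma 4(ii)–(iii), they have $t<5/6$ and $V>1$.

Fix $t'\in(5/6,1)$. Choose $V'\in(0,V)$ such that $u'=\gamma+V'$ satisfies $m=u'(u'+t'V')$. Both (9) and (10) use only this relation, so they also apply to $(u',V',t')$. Since $\gamma<\Gamma$, we obtain $\Omega<u'V'+\operatorname{artanh}t'$. Combining this with lemma 4(i) and (9) gives

$$\gamma\Delta<(1-t')V^2+2\operatorname{artanh}t',\qquad\text{where }\Delta=t'V'-tV.$$

We have $\Delta=(m/u'-u')-(m/u-u)\ge V-V'$. We also have $\Delta\ge(t'-t)V-(V-V')$. Adding these gives $2\Delta\ge(t'-t)V$. Since $1<V\le\sqrt m$,

$$\tfrac12(t'-5/6)\gamma\le(1-t')\sqrt m+2\operatorname{artanh}t'.$$

Letting $m\to\infty$ and then $t'\to1$ shows that $\gamma=o(\sqrt m)$. Lemma 6 now contradicts $t<5/6$. □

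### E.3 A bound on the optimal weights

**Lemma 8.** *For all sufficiently large $m$, every optimal classifier has $\|v\|_2\le m^{13}$.*

*Proof.* Let $I=\{i:m_i\ge m^4\}$. The ellipsoid constraint gives $\|v_{I^c}\|_2\le m^2$. If $|I|\le2$, relabel so that $I\subseteq\{1,2\}$. Otherwise, relabel so that $\omega_1\ge\omega_2$ are the two largest values on $I$. Put $I'=I\setminus\{1,2\}$.

*Step 1: $\|v_{I'}\|_2<m^4$.* Suppose otherwise. Define

$$X=\sum_{i\in I}\omega_i\epsilon_i,\qquad Z=\prod_{i\in I}\cosh\omega_i,\qquad\Lambda=\sum_{i\in I'}\omega_i.$$

Consider the competitor with $(u,v_I)=c(m,\omega_I)/\sqrt m$ and $v_{I^c}=0$, scaled to lie on $\partial\mathcal B$. Here $1\le c^{-2}\le1+m^{-3}$. Its margins $c(m+X)/\sqrt m$ are positive. Using $\Phi(-x)\le\frac12e^{-x^2/2}$ and (11), we get

$$\min_{\mathcal B}\mathcal E\le\mathbb E\,e^{-(m+X)^2/(2m)}=Z^{-1}e^{-m/2}\,\mathbb E_Ue^{-X^2/(2m)}.\tag{13}$$

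To bound the error of the optimal classifier from below, impose three conditions:

- $(\epsilon_1,\epsilon_2)$ equals a fixed one of $\pm(1,-1)$, chosen so that $v_1\epsilon_1+v_2\epsilon_2\le0$;
- $\sum_{i\in I'}v_i\epsilon_i\le-m^4/2$;
- $\sum_{i\in I'}\omega_i\epsilon_i\ge-4\sqrt{\omega_2\Lambda}$.

By (12), Chebyshev's inequality and symmetry, they hold with $U$-probability at least $\frac14(\frac3{32}-\frac1{32})=\frac1{64}$. They imply $X\ge-H$, where

$$H=\omega_1-\omega_2+\min\{\Lambda,\,4\sqrt{\omega_2\Lambda}\}.$$

Their training probability is therefore at least $e^{-H}/(64Z)$.

The variable $u+\sum_{i\notin I}v_i\epsilon_i$ is independent of these conditions. It has mean at most $m^3$ and variance at most $m^4$, so it is at most $2m^3$ with probability at least $1/2$. On the intersection of the events, $M\le0$. Thus the error is at least $e^{-H}/(256Z)$, and (13) gives

$$e^{m/2-H}\le256\,\mathbb E_Ue^{-X^2/(2m)}.$$

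For large $m$, this fails in each of the following exhaustive cases.

- If $\omega_1>0.4m$, then $|X|\ge0.2m$. The right side is at most $256e^{-m/50}$, while the left side is at least $e^{m/2-\Omega}\ge1/m$.
- If $\omega_2\ge\sqrt m$, then $H\le\Omega-2\sqrt m$, and the left side diverges.
- Otherwise $H\le0.4m+4m^{3/4}$, and the left side again diverges.

This completes step 1. In particular, $s:=\|(v_j)_{j\ge3}\|_2\le2m^4$.

*Step 2: the remaining two coordinates.* Reflection of all signs gives

$$\nu(-\epsilon)/\nu(\epsilon)=e^{2uS-2\omega\cdot\epsilon}\ge e^{2uS}/K.$$

Thus $\mathbb E_\nu e^{2uS}\le K$. Jensen's inequality and (1) give $u^2\ge m-\Omega\ge0.4m$.

Let $F=\{\epsilon_1=\epsilon_2=1\}$. Since $\tau_1+\tau_2\ge0$, we have $\nu(-F)\le\nu(F)$, so also $\mathbb E_\nu[e^{2uS}\mid F]\le K$. Jensen's inequality applied to $S^+$ yields

$$a:=\mathbb E_\nu[M^+\mid F]\le u+\frac{\log(K+1)}{2u}=O(\sqrt m).$$

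As in Callen's identity for Ising models (Callen, 1963), the conditional $\nu$-mean of $\epsilon_j$ given all other signs is $\tanh(\omega_j-v_j(M-v_j\epsilon_j))$. This is at least $-v_j(M^++v_j)$. Summing over $j\ge3$ with weights $v_j$ gives

$$a\ge\mathbb E_\nu[M\mid F]\ge u+v_1+v_2-s^2(a+s).$$

Hence $v_1+v_2=O(m^{12})$, which proves the lemma. □

### E.4 No group is below chance at the global optimum

By lemma 7, it remains to show that optimal classifiers have $\gamma\ge0$ for large $m$. Suppose there is a sequence of optimal points $x=(u,v)$ with $\gamma<0$. Recall that $x_1$ minimizes the error on $\mathcal C$ and has margin $\gamma_1$. After passing to a subsequence, one of two cases holds.

**Case 1: $\gamma_1\ge\delta\sqrt m$ for a fixed $\delta>0$.** Then $x_1$ is critical, and its group margins $\ell=\ell(\epsilon)$ lie in $[\delta\sqrt m,2\sqrt m]$. Put $D=M-\ell$ and $r=\|x-x_1\|_2$. By lemma 8, $0<r\le2m^{13}$.

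Criticality of $x_1$ and convexity of $\mathcal B$ give $\mathbb E[\phi(\ell)D]\le0$. Hence

$$\mathcal E(x)-\mathcal E(x_1)\ge\mathbb E\,B_\ell(D),\qquad B_\ell(D)=\Phi(-\ell-D)-\Phi(-\ell)+\phi(\ell)D.$$

Let $T=1/(8\phi(\delta\sqrt m))$. For large $m$, we have three estimates.

- On $[-\ell,\infty)$, the function $B_\ell$ is convex, with $B_\ell(0)=B_\ell'(0)=0$. Its second derivative $(\ell+D)\phi(\ell+D)$ is at least $e^{-3m}$ on $[-1,1]$.
- On $[-T,-\ell]$, we have $B_\ell\ge\frac12-\frac14-\frac18=\frac18$.
- For $D<-T$, we have $B_\ell(D)\ge-|D|$.

For any fixed $k\ge2$, these combine to give

$$B_\ell(D)\ge\tfrac12e^{-3m}\min(D^2,1)-2|D|^k/T^{k-1}.$$

Choose $k$, depending only on $\delta$, so that $T^{k-1}\ge e^{8m}$ for large $m$. Under $U$, the variable $|D|$ has the law of the absolute value of a Rademacher sum with coefficient vector $x-x_1$. By (11), (12) and Khintchine's inequality,

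$$\mathbb E\,B_\ell(D)\ge\min(r^2,1)\Big(\tfrac3{128}e^{-5m}-2C_k(2m^{13})^ke^{-6m}\Big)>0$$

for large $m$. This contradicts the optimality of $x$.

**Case 2: $\gamma_1=o(\sqrt m)$.** By continuity, some $\theta\in(0,1)$ has $\gamma_\theta=\gamma_1+1$. Apply lemma 6 to $x_\theta$. After relabeling, $\theta\omega_1\sim m/2$ and $m_1\sim m$. Since $\theta\omega_1\le\omega_1\le\Omega$, it follows that

$$\omega_1\sim m/2,\qquad\sum_{j\ge2}\omega_j=o(m).$$

The competitor with $u=v_1=\sqrt{mm_1/(m+m_1)}$ and all other coordinates zero has error at most $\Phi(-2u)+e^{-2\omega_1}=e^{-m+o(m)}$.

Return to the optimal point $x$, and put

$$S'=\sum_{j\ge2}v_j\epsilon_j,\qquad W=\sum_{j\ge2}v_j,\qquad s=\|(v_j)_{j\ge2}\|_2.$$

Restricting to the event $\{\epsilon_1=1,\ S'\le-s/2\}$ and using (11) and (12), we find

$$e^{-m+o(m)}\ge\mathcal E(x)\ge e^{-o(m)}\,\Phi(-u-v_1+s/2).$$

Thus $u+v_1-s/2\ge(1-o(1))\sqrt{2m}$. The ellipsoid constraint gives $u^2+v_1^2\le(1+o(1))m$. Together, these force

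$$u\sim v_1\sim\sqrt{m/2},\qquad s=o(\sqrt m).$$

Lemma 1 then gives $\tau_1\to1$. In particular, for large $m$ we have $\mathbb E_\nu[\epsilon_1\mathbf 1_j]\ge p_j-2q_1\ge0$ for all $j\ge2$.

Multiply (7) by $p_j$ and sum over $j\ge2$. Since $\sum_{j\ge2}v_j\mathbf 1_j=(W+S')/2$ and $\mathbb E_\nu S'\ge0$, this gives

$$o(m)=\sum_{j\ge2}\omega_j\ge\tfrac12uW+\tfrac12\mathbb E_\nu[S'(W+S')]-s^2\ge\tfrac12uW-s^2.$$

Hence $W=o(\sqrt m)$ and $t\ge\tau_1v_1/V\to1$. Lemma 4(ii) and (10) now give $\gamma\ge\Gamma\ge0$, a contradiction.

Both cases are impossible. Since the sequence of instances was arbitrary, an absolute constant $\bar m$ exists. □

## F Proof of Corollary 5.1

By the monotonicity of $f$, for large $m$ and $t=1-1/m$,

$$f(1,\Omega)\le\Gamma\le f(t,\Omega-\operatorname{artanh}t).$$

With $\Omega=\kappa m/2$, both bounds are asymptotic to $(1-\kappa)\sqrt{m/(1-\kappa/2)}$. By theorem 5, the supremum of the worst-group error is $\Phi(-\Gamma)=\exp(-\Gamma^2/2+o(m))$, which gives the stated exponent. □
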